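\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Chi-Square Limit for Veronese-Whitney Antimeans on Planar Kendall Shape Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{s:1}

In Object Data Analysis an observation is a point of a metric space, for instance an axis (see Fisher et al.(1996)\cite{FHJW}) or the shape of $k$ labeled points in the plane (see Kendall(1984)\cite{Ke84}). Following Fr\'echet(1948)\cite{Fr}, one describes the location of a random object $X$ through its expected squared distance to a variable point. For a compact manifold with an embedding $j$ in a Euclidean space, this is the function
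\begin{equation}\label{eq:frechet}
\mathcal F(x)=E\|j(X)-j(x)\|^2 .
\end{equation}
A unique minimizer of $\mathcal F$ is called the {\em extrinsic mean} (see Bhattacharya and Patrangenaru(2003)\cite{BP03}), and a unique maximizer the {\em extrinsic antimean} (see Patrangenaru, Guo and Yao(2016)\cite{PGY}).

The main theorem of Wang and Patrangenaru(2018)\cite[Theorem 3.2]{WP} says that the studentized sample antimean of planar shapes, for the Veronese-Whitney (VW) embedding, gives a statistic with limit $\chi^2_{2k-4}$. Their proof specializes a general central limit theorem from \cite{PGY}, modeled on the one for means in Bhattacharya and Patrangenaru(2005)\cite{BP05}. Lee and Patrangenaru(2019)\cite{LP} and Algahtani and Patrangenaru(2021)\cite{AP} take the same route. It requires smoothness of the farthest projection, a calculation of its differential, the delta method, and a consistency argument for the anticovariance matrix in an adapted moving frame.

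The proof below uses none of these. A Hotelling form is unchanged when one invertible linear map is applied to both the vector and its covariance matrix. We write down a map that turns the estimation error {\em exactly} into a multiple of an average of i.i.d.\ centered vectors. The classical central limit theorem then finishes the proof, and no expansion of the sample antimean is needed.

The ingredients have a history. The closest work is Bhattacharya and Bhattacharya(2008)\cite[Section 3.3]{BB}, where the same average appears as the first order term after the projection has been differentiated; see \cite[Section 5.2]{AP} for antimeans. It is also the estimating function of Amaral and Wood(2010)\cite{AW}. Arguing directly from the eigenvalue equation goes back at least to Anderson(1963)\cite{An}, and trading an eigenvector error for a residual is the device of Davis and Kahan(1970)\cite{DK}. Related pivotal statistics are due to Tyler(1981)\cite{Ty}, Prentice(1984)\cite{Pr}, Fisher et al.\cite{FHJW} and Amaral, Dryden and Wood(2007)\cite{ADW}. What is offered here is the shortcut of applying the residual map to the error and to the studentizing matrix together.

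The statement in \cite{WP} needs one correction. The anticovariance is defined there as a real matrix of order $2k-4$, and is then rewritten as a Hermitian matrix of order $k-2$. The two are not interchangeable: the theorem is true for the real matrix and false for the Hermitian one. Our argument gives the limit in both cases. We also spell out two conventions that the statement leaves implicit, nonsingularity and compatible frames, and show that neither can be dropped. These remarks concern the arXiv text \cite{WP}; we have not compared it with the later journal article by Wang, Patrangenaru and Guo(2020)\cite{WPG}.

Section \ref{s:2} identifies the VW antimean and proves its consistency. Section \ref{s:3} contains the main theorem, the resulting confidence regions, and the comparison with the formulas in \cite{WP}.

\section{VW antimeans on $\mathbb CP^{k-2}$ and their consistency}\label{s:2}

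Let $k\ge3$, $p=k-1$ and $d=2k-4$. A planar shape of $k$ landmarks is a point $[z]\in\mathbb CP^{k-2}$, where $z\in\mathbb C^p$ is a unit vector. The VW embedding is $j([z])=zz^*$ (see Kent(1992)\cite{Ke92}), and the squared distance between Hermitian matrices $H,H'$ is $Tr(H-H')^2$. From now on $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a linear map.

Let $[Z],[Z_1],\dots,[Z_n]$ be i.i.d.\ with distribution $Q$, and put
\[
A=E(ZZ^*),\qquad K=\frac1n\sum_{r=1}^nZ_rZ_r^* .
\]
The distribution $Q$ is {\em $\alpha$VW-nonfocal} if $j(\mathbb CP^{k-2})$ has a unique point farthest from $A$. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $A$, and let $\nu$ be a unit eigenvector for $\lambda_1$. Let $l_1\le\dots\le l_p$ be the eigenvalues of $K$, with orthonormal eigenvectors $m=m_1,m_2,\dots,m_p$. We choose the phase of $m$ so that
\[
c:=\nu^*m\ge0 .
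\]
The following facts are standard; part (a) is Theorem 2.1 of \cite{WP}.

\begin{proposition}\label{p:cons}
(a) $Q$ is $\alpha$VW-nonfocal iff $g:=\lambda_2-\lambda_1>0$, and then its VW antimean is $[\nu]$. If $l_2>l_1$, the sample VW antimean is $[m]$.

(b) If $g>0$ and $\varepsilon=\|K-A\|$, then $l_2-l_1\ge g-2\varepsilon$ and $\|m-\nu\|^2\le4\varepsilon/g$.
\end{proposition}

{\bf Proof.} (a) For a unit vector $u$, both $\mathcal F([u])$ and $Tr(A-uu^*)^2$ equal a constant minus $2u^*Au$. So both are maximal exactly at the eigenvectors for $\lambda_1$. The same applies to the empirical distribution.

(b) The min-max formula gives $|l_a-\lambda_a|\le\varepsilon$, hence the first inequality. For the second, use
\[
g(1-c^2)\le m^*Am-\lambda_1\le l_1+\varepsilon-\lambda_1\le2\varepsilon
\]
and $\|m-\nu\|^2=2(1-c)\le2(1-c^2)$. \hfill$\square$

\section{VW anticovariance and the pivotal statistic for VW antimeans}\label{s:3}

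Throughout this section $Q$ is $\alpha$VW-nonfocal.

\subsection{The sample VW anticovariance matrix}\label{s:3.1}

Regard $\mathbb C^p$ as a real Euclidean space with scalar product $\mathrm{Re}(u^*v)$, and write $\top$ for the adjoint of a real linear map. For a unit vector $u$, the tangent space at $[u]$ is represented by $u^\perp=\{v:u^*v=0\}$. A {\em frame at $u$} is a real orthonormal basis of $u^\perp$, viewed as a linear map $U:\mathbb R^d\to\mathbb C^p$. Thus
\[
UU^\top=I-uu^*,\qquad U^\top u=0 .
\]

\begin{definition}
Let $M$ be a frame at $m$ and $V$ a frame at $\nu$; both may depend on the sample. Put
\begin{equation}\label{eq:w}
w_r=\sum_{a=2}^p\frac{(m_a^*Z_r)(Z_r^*m)}{l_a-l_1}\,m_a,\qquad s_r=M^\top w_r,\qquad y=V^\top m .
\end{equation}
The sample VW anticovariance matrix and the pivotal statistic are
\begin{equation}\label{eq:T}
S=\frac1n\sum_{r=1}^ns_rs_r^\top,\qquad T=T([m],[\nu])=n\,y^\top S^{-1}y ,
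\end{equation}
with $T=0$ if $l_1=l_2$ or $S$ is singular. The frames are {\em compatible} if $\|M-V\|\to0$ in probability.
\end{definition}

The values at $m$ and $\nu$ of a continuous frame field, as in \cite[Section 3.1]{WP}, are compatible by Proposition \ref{p:cons}. The explicit formulas of \cite{WP} use the {\em eigenframes}
\begin{equation}\label{eq:eigenframes}
M=(m_2,\dots,m_p,im_2,\dots,im_p),\qquad V=(\nu_2,\dots,\nu_p,i\nu_2,\dots,i\nu_p),
\end{equation}
where $A\nu_a=\lambda_a\nu_a$. Then $y$ lists the real and imaginary parts of the numbers $\nu_a^*m$. These frames are compatible if $V$ is an eigenframe of $A$ nearest to $M$, since, as $K\to A$, every limit point of eigenframes of $K$ is an eigenframe of $A$. When the $\lambda_a$ are distinct, this choice only fixes the phases of the $\nu_a$.

Finally, fix a nonrandom frame $V_0$ at $\nu$ and put
\begin{equation}\label{eq:xi}
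\xi_r=V_0^\top Z_rZ_r^*\nu,\qquad \Gamma=E(\xi_1\xi_1^\top).
\end{equation}
The $\xi_r$ are i.i.d., with $\|\xi_r\|\le1$ and $E\xi_r=\lambda_1V_0^\top\nu=0$. We call $Q$ {\em nondegenerate} if $\Gamma$ is nonsingular. This is equivalent to nonsingularity of the population anticovariance matrix, the hypothesis under which \cite[Proposition 3.4]{WP} computes the sample anticovariance (see Section \ref{s:3.4}).

\subsection{The chi-square limit}\label{s:3.2}

\begin{theorem}\label{t:main}
Let $Q$ be an $\alpha$VW-nonfocal, nondegenerate distribution on $\mathbb CP^{k-2}$, and let the frames be compatible. Then $S$ is defined and invertible with probability tending to one, and $T([m],[\nu])$ converges in distribution to $\chi^2_{2k-4}$.
\end{theorem}

{\bf Proof.} By the law of large numbers and Proposition \ref{p:cons}(b), almost surely $m\to\nu$, $c\to1$, and eventually $l_2-l_1\ge g/2$. Put
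\[
B=K-l_1I,\qquad L=V_0^\top BV .
\]
Thus $L$ is a real $d\times d$ matrix, and $\|B\|\le1$.

Since $Vy=m-c\nu$, $Bm=0$ and $V_0^\top\nu=0$, we have the exact identity
\begin{equation}\label{eq:key1}
Ly=-c\,V_0^\top K\nu=-c\,\bar\xi,\qquad\text{where }\bar\xi=\frac1n\sum_{r=1}^n\xi_r .
\end{equation}
Since $Ms_r=w_r$, and $B$ cancels the denominators in \eqref{eq:w}, we also have
\begin{equation}\label{eq:key2}
Ls_r=V_0^\top(I-mm^*)Z_rZ_r^*m+V_0^\top B(V-M)s_r .
\end{equation}
The first term becomes $\xi_r$ when $m$ is replaced by $\nu$, and $\|s_r\|\le1/(l_2-l_1)$. Therefore
\[
\max_{r\le n}\|Ls_r-\xi_r\|\le3\|m-\nu\|+\frac{\|V-M\|}{l_2-l_1}\to_P0 .
\]
As the $\xi_r$ are bounded, it follows that
\[
LSL^\top=\frac1n\sum_{r=1}^n\xi_r\xi_r^\top+o_P(1)\to_P\Gamma .
\]
In particular, with probability tending to one, the square matrices $L$ and $S$ are both invertible. On that event \eqref{eq:key1} gives
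\[
T=n\,(Ly)^\top(LSL^\top)^{-1}(Ly)=c^2\,(\sqrt n\,\bar\xi)^\top(LSL^\top)^{-1}(\sqrt n\,\bar\xi).
\]
By the central limit theorem $\sqrt n\,\bar\xi\to_dN_d(0,\Gamma)$, so $T\to_d\chi^2_d$ by Slutsky's lemma. \hfill$\square$

\medskip
The eigenvalues $\lambda_2,\dots,\lambda_p$ may be repeated, since the proof does not ask $M$, $V$ or $S$ to converge. With $\mathbb R^p$ in place of $\mathbb C^p$ and $d=p-1$, the same proof gives the $\chi^2_{p-1}$ limit for axial data on $\mathbb RP^{p-1}$, which is \cite[Theorem 3.1]{WP}. It also covers VW means: list the eigenvalues in decreasing order, take absolute values of the gaps, and apply Proposition \ref{p:cons}(b) to $-A$ and $-K$.

\subsection{Large sample and bootstrap confidence regions}\label{s:3.3}

There is a convenient choice of compatible frames. The unitary reflection
\[
R=I-\frac{(m+\nu)(m+\nu)^*}{1+c}
\]
exchanges $m$ and $-\nu$. It moves a unit vector of $m^\perp$ or of $\nu^\perp$ by at most
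\[
\frac{\|m+\nu\|\sqrt{1-c^2}}{1+c}=\|m-\nu\| .
\]
So for any frame $M$ at $m$, the {\em reflected frame} $V=RM$ is compatible with $M$, and $y=M^\top Rm=-M^\top\nu$. Theorem \ref{t:main} now yields the following.

\begin{corollary}
Let $Q$ be $\alpha$VW-nonfocal and nondegenerate, and let $\chi^2_{d,\beta}$ be the upper $\beta$-quantile of $\chi^2_d$. The region
\[
\{[u]:\ \|u\|=1,\ m^*u>0,\ n\,(M^\top u)^\top S^{-1}(M^\top u)\le\chi^2_{d,\beta}\}
\]
contains the VW antimean with probability tending to $1-\beta$.
\end{corollary}

This region depends neither on $M$ nor on the phase of $m$, so it can be computed from the data. The quantile may also be estimated by resampling.

\begin{corollary}
Under the same hypotheses, let $T^\flat$ be the statistic \eqref{eq:T} computed from a bootstrap resample, with $m$ in the role of $\nu$ and with reflected frames. Then, almost surely,
\[
\sup_t\,\bigl|P(T^\flat\le t\mid Z_1,\dots,Z_n)-P(T\le t)\bigr|\to0 .
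\]
\end{corollary}

{\bf Proof.} Fix a sample sequence along which $K\to A$ and $n^{-1}\sum\xi_r\xi_r^\top\to\Gamma$; almost every sequence qualifies. Repeat the proof of Theorem \ref{t:main} for the resample, with $K,m,RV_0$ in the roles of $A,\nu,V_0$. The gap $l_2-l_1$ tends to $g$. The new vectors \eqref{eq:xi} are conditionally i.i.d., centered and bounded by one, and their covariance tends to $\Gamma$ because $m\to\nu$ and $RV_0\to V_0$. Chebyshev's inequality therefore supplies the laws of large numbers, now in probability, and Lindeberg's theorem supplies the normal limit. Hence both distribution functions converge to that of $\chi^2_d$, uniformly since the limit is continuous. \hfill$\square$

\medskip
Under an additional absolute continuity assumption, Corollary 3.1 and Theorem 3.3 of \cite{WP} also state, without proof, error rates for these two approximations. Those rates are not part of the main theorem, and we make no claim about them.

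\subsection{Real and complex forms of the VW anticovariance}\label{s:3.4}

Nothing in this subsection is used in the proofs above. We first check that \eqref{eq:T} agrees with the general definition in \cite[(3.4)]{WP}. There the sample anticovariance is the empirical covariance of the tangent vectors $d_KP(Z_rZ_r^*-K)$, where $P(K)=mm^*$ is the farthest projection.

Let $(l',m')$ be the lowest eigenpair of $K+H$, with $\|m'\|=1$ and $m^*m'\ge0$. As $H\to0$, the proof of Proposition \ref{p:cons}(b) gives $(l',m')\to(l_1,m)$. The eigenvalue equation gives $m_a^*m'=-m_a^*Hm'/(l_a-l')$ for $a\ge2$. Hence
\[
d_KP(H)=-(wm^*+mw^*),\qquad w=\sum_{a=2}^p\frac{m_a^*Hm}{l_a-l_1}\,m_a ,
\]
and $w=w_r$ when $H=Z_rZ_r^*-K$. Carry a frame at $u$ to the embedded manifold by the isometry $v\mapsto(vu^*+uv^*)/\sqrt2$. In these coordinates the empirical covariance is $2S$, and the tangential component of $mm^*-\nu\nu^*$ at $\nu\nu^*$ is $\sqrt2\,cy$. So the tangential form of the statistic, displayed just before \cite[Theorem 3.2]{WP}, equals $c^2T$, and it too has the limit $\chi^2_{2k-4}$.

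The same calculation at $A$ gives the population anticovariance $2G^{-1}\Gamma G^{-1}$, where $G=V_0^\top(A-\lambda_1I)V_0$ is positive definite. It is nonsingular iff $\Gamma$ is. This holds whenever $Q$ has a nonzero absolutely continuous component: for $0\ne h\in\nu^\perp$, the function $[z]\mapsto\mathrm{Re}(h^*zz^*\nu)$ is real analytic and not identically zero, so it vanishes only on a null set.

Now take the eigenframes \eqref{eq:eigenframes}, choose $V_0$ of the same form, and read $y,s_r,\xi_r$ as vectors in $\mathbb C^{k-2}$. Taken literally, formulas (3.11) and (3.13) of \cite{WP} are
\[
S_{\mathbb C}=\frac1n\sum_{r=1}^ns_rs_r^*,\qquad T_{\mathbb C}=n\,y^*S_{\mathbb C}^{-1}y .
\]

\begin{proposition}\label{p:complex}
Under the hypotheses of Theorem \ref{t:main}, $T_{\mathbb C}\to_d\zeta^*C^{-1}\zeta$, where $C=E(\xi_1\xi_1^*)$ and $\zeta$ is an $N_d(0,\Gamma)$ vector read in $\mathbb C^{k-2}$. This limit has mean $k-2$, so it is never $\chi^2_{2k-4}$.
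\end{proposition}

{\bf Proof.} The map $L$ is now complex linear, so the bound after \eqref{eq:key2} gives $LS_{\mathbb C}L^*\to_PC$. For $h\ne0$ we have $h^*Ch\ge E(\mathrm{Re}\,h^*\xi_1)^2>0$, so $C$ is invertible. The limit follows from \eqref{eq:key1} as before, and its mean is $Tr(C^{-1}C)=k-2$. \hfill$\square$

\medskip
{\bf Example.} Let $k=3$ and $Z=(1,2e^{i\theta})/\sqrt5$. Let $\theta$ take each of the values $0,\pi$ with probability $q/2$, and each of $\pm\pi/2$ with probability $(1-q)/2$. With $\nu=e_1$ and $V=V_0=(e_2,ie_2)$,
\[
A=\tfrac15\,\mathrm{diag}(1,4),\qquad \xi_1=\tfrac25e^{i\theta},\qquad \Gamma=\tfrac4{25}\,\mathrm{diag}(q,1-q),\qquad L\to\tfrac35I .
\]
Let $\eta_1,\eta_2$ be independent standard normal variables, and suppose first that $0<q<1$ and $q\ne1/2$. Then $T_{\mathbb C}\to_dq\eta_1^2+(1-q)\eta_2^2$. Comparing means and variances shows that no constant multiple of $T_{\mathbb C}$ has the limit $\chi^2_2$.

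If $V$ is replaced by $iV$ while $M$ is kept, then $y$ turns through a right angle, and
\[
T\to_d\frac q{1-q}\,\eta_1^2+\frac{1-q}q\,\eta_2^2 ,
\]
whose mean exceeds $2$. Finally, if $q=1$ the data are real, and $S$ is singular whenever it is defined. Thus the real form of the anticovariance, compatibility of the frames and nondegeneracy are each needed in Theorem \ref{t:main}.

\end{document}
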